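# Posterior mode and posterior barycentre for Gaussian distributions on symmetric spaces of non-positive curvature

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider one observation from a Gaussian distribution on a simply connected Riemannian symmetric space of non-positive curvature, with a Gaussian prior on its centre. Let $\sigma^2$ and $\tau^2$ be the two variance parameters. Said, Mostajeran and Heuveline proved that, in real hyperbolic space, the posterior barycentre lies on the geodesic segment joining the prior centre to the observation. They asked whether it always equals the posterior mode. This article answers in the negative. If the space is not flat and $\sigma\neq\tau$, the two estimators differ for almost every observation. If, in addition, the rank is one, they differ for every observation other than the prior centre. The barycentre is then confined to an explicit sub-segment, which is optimal over the family of real hyperbolic spaces. In any rank, the distance between the estimators is at most $h\sigma^2\tau^2/(\sigma^2+\tau^2)$, where $h$ is the volume entropy. In every non-flat space, the constant $h$ is optimal to within a factor of two.

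**keywords :** Gaussian distribution ; Symmetric space ; Riemannian barycentre ; Bayesian inference ; Busemann function

## 1 Introduction

In a Euclidean space, a Gaussian prior and a Gaussian likelihood produce a Gaussian posterior. Its mode and its mean coincide, so the estimator which is easiest to compute also has the least mean square error.

Gaussian distributions were extended to Riemannian manifolds by Pennec [2], and developed on symmetric spaces in [3]. In this setting, a product of Gaussian densities is in general no longer Gaussian. The posterior mode, used for appearance tracking in [4], remains explicit when there is one observation. The posterior barycentre has to be found by simulation.

Said [5] proved that these two estimators agree when the prior and the likelihood have the same variance parameter. He also observed that, in the hyperbolic plane, they are numerically very close for other parameter values (see also [6]). Said, Mostajeran and Heuveline then proved that, in real hyperbolic space, the barycentre lies strictly between the prior centre and the observation ([1], Proposition 3.2). They bounded its distance to the mode by a first moment of the posterior, and put forward the equality of the two estimators as an open problem. To my knowledge, these are the best results on this problem. The closest recent works are asymptotic. They concern small-noise approximation of posterior barycentres on compact manifolds [7], and second-order comparison of Bayesian estimators [8].

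The present article disproves the conjectured equality in every non-flat space, and replaces Proposition 3.2 of [1] by an optimal two-sided inequality. It also finds a counterpart of that proposition in higher rank, where the geodesic must be replaced by a maximal flat.

Several ideas are borrowed. Locating the barycentre through isometries which preserve the posterior comes from [1, 5]. Comparing a density with its reflection is classical in mean-median-mode inequalities [9]. Busemann functions, barycentres and volume entropy were brought together, for another purpose, in [10]. The small-variance expansion evaluates the usual Laplace correction to a posterior mean [11].

Section 2 states the results and Section 3 proves them. Appendix A collects the required facts about symmetric spaces.

## 2 Mode versus barycentre

Paragraph 2.1 introduces the two estimators. Paragraph 2.2 locates the barycentre in hyperbolic spaces, and Paragraph 2.3 answers the question of equality in arbitrary rank. Paragraph 2.4 bounds the distance between the estimators, uniformly in the observation. Paragraph 2.5 gives their difference for small variances.

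### 2.1 The two estimators

Throughout, $M$ is a simply connected Riemannian symmetric space of non-positive curvature. It is a product of a Euclidean space and of irreducible spaces of non-compact type. Its rank includes the dimension of the Euclidean factor. Write $f_q(x)=d^2(q,x)/2$.

The Gaussian distribution $P(q,\sigma)$ has density $Z(\sigma)^{-1}\exp(-f_q/\sigma^2)$ with respect to Riemannian volume. Let $x$ have prior $P(z,\tau)$, and let $y$ be one observation from $P(x,\sigma)$. The posterior density is

$$\pi(x)\propto e^{-U(x)/\nu},\qquad U=(1-\rho)f_z+\rho f_y,\qquad \rho=\frac{\tau^2}{\sigma^2+\tau^2},\qquad \nu=\frac{\sigma^2\tau^2}{\sigma^2+\tau^2}\tag{1}$$

Its mode is $\hat x_{\rm MAP}=z\,\#_\rho\,y$, where $t\mapsto z\,\#_t\,y$ is the geodesic from $z$ at $t=0$ to $y$ at $t=1$. Its barycentre $\hat x_{\rm MMS}$ is the minimiser of the $1$-strongly convex function $\mathcal E$, where

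$$\mathcal E(q)=\int_M f_q(x)\,\pi(dx),\qquad \operatorname{grad}\mathcal E(q)=-\int_M \mathrm{Exp}_q^{-1}(x)\,\pi(dx)\tag{2}$$

On a product space, $\pi$ factorises and both estimators are computed factor by factor. Exchanging $(z,\tau)$ with $(y,\sigma)$ leaves $\pi$ unchanged. Thus, when $\sigma\ne\tau$, one may assume $\rho<1/2$.

### 2.2 Hyperbolic spaces

A *hyperbolic space* will mean any non-flat $M$ of rank one: real, complex, quaternionic or octonionic.

**Proposition 2.1.** *Let $M$ be a hyperbolic space, scaled so that its least sectional curvature is $-1$. Assume $\delta=d(z,y)>0$ and $\rho<1/2$. Then $\hat x_{\rm MMS}=z\,\#_{t^*}\,y$, where*

$$t_\infty<t^*<\rho,\qquad t_\infty=\frac12-\frac{\operatorname{arsinh}\big((1-2\rho)\sinh\delta\big)}{2\delta}>0\tag{3}$$

*Conversely, given $\delta$ and $\rho$, each number in $(t_\infty,\rho)$ is the value of $t^*$ for some real hyperbolic space and some $\nu>0$.*

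Proposition 3.2 of [1] gives $0<t^*<1$ in the real case, and the conjecture in [1] is that $t^*=\rho$.

**Remark :** (3) helps explain why simulations suggested equality. For $\rho=1/3$ and $\delta=1$, it gives $t_\infty=0.3088\ldots$. The estimators are then less than $0.025$ apart, in every dimension and for every $\nu$. ■

### 2.3 Equality is exceptional

The estimators are known to agree when $M$ is flat or $\sigma=\tau$. Otherwise, they differ with probability one.

**Proposition 2.2.** *Assume $M$ is not flat and $\sigma\neq\tau$, and fix $z\in M$. The observations $y$ for which $\hat x_{\rm MMS}=\hat x_{\rm MAP}$ lie in the zero set of a non-zero real-analytic function on $M$. In particular, they form a nowhere dense set of zero volume.*

**Remark :** if every irreducible non-flat factor of $M$ is hyperbolic, Proposition 2.1 identifies this set. It consists of the $y$ which differ from $z$ only in the Euclidean factor. I do not know whether this description holds for all $M$. ■

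### 2.4 A uniform bound on the distance

Let $F$ be any maximal flat containing $z$ and $y$. It is a Euclidean affine space, whose space of directions is denoted $\mathfrak a$. Identify the positive roots $\lambda\in\Delta_+$ with vectors of $\mathfrak a$, and let $m_\lambda$ be their multiplicities. Define

$$w=\frac12\sum_{\lambda\in\Delta_+}m_\lambda\lambda,\qquad h=2\|w\|,\qquad \mathcal P=\Big\{\sum_{\lambda\in\Delta_+}t_\lambda m_\lambda\lambda\;:\;|t_\lambda|\le1\Big\}$$

Here, $h$ is the volume entropy of $M$. It equals $n-1$ for real hyperbolic space of dimension $n$ and curvature $-1$.

**Proposition 2.3.** *For all $z,y,\sigma,\tau$, the point $\hat x_{\rm MMS}$ lies in $F$. Both $\hat x_{\rm MAP}-\hat x_{\rm MMS}$ and $\operatorname{grad}\mathcal E(\hat x_{\rm MAP})$ belong to $\nu\mathcal P$. Moreover,*

$$d(\hat x_{\rm MMS},\hat x_{\rm MAP})\le\|\operatorname{grad}\mathcal E(\hat x_{\rm MAP})\|\le h\nu\tag{4}$$

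For comparison, the bound (44) of [1] is the posterior mean of $d(\hat x_{\rm MAP},x)$. That bound is not explicit, and is of order $\sqrt\nu$ when $\nu\to0$.

**Proposition 2.4.** *Assume $M$ is not flat and fix $\rho<1/2$. In a maximal flat through $z$, take $y=z+(\sigma^2-\tau^2)w$. When $\nu\to\infty$, one has $d(z,\hat x_{\rm MMS})=o(\nu)$, and*

$$\|\operatorname{grad}\mathcal E(\hat x_{\rm MAP})\|\sim h\nu,\qquad d(\hat x_{\rm MMS},\hat x_{\rm MAP})\sim\frac{1-2\rho}{2(1-\rho)}\,h\nu\tag{5}$$

Thus, in every non-flat $M$, the last inequality in (4) is sharp, and the estimators can be arbitrarily far apart. Letting $\rho\to0$ shows that the supremum of $d(\hat x_{\rm MMS},\hat x_{\rm MAP})/\nu$ lies in $[h/2,h]$. Its exact value is not determined here.

**Example :** let $M$ be the space of real $N\times N$ positive-definite matrices, with metric $\operatorname{tr}\big((x^{-1}dx)^2\big)$. Take $z=\mathrm I_N$ and $y$ diagonal. Then $\hat x_{\rm MMS}$ is diagonal, and the diagonal of $\log\hat x_{\rm MMS}-\rho\log y$ is majorised by $\frac\nu2(N-1,N-3,\ldots,1-N)$. Here, $h^2=N(N^2-1)/12$. ■

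### 2.5 Small variances

Let $\varphi(t)=t\coth t$, and define the odd function

$$k_\rho(t)=\frac{(1-\rho)\varphi'(\rho t)-\rho\,\varphi'((1-\rho)t)}{(1-\rho)\varphi(\rho t)+\rho\,\varphi((1-\rho)t)}$$

**Proposition 2.5.** *Fix $z,y\in F$ and $\rho$. When $\nu\to0$,*

$$\hat x_{\rm MMS}-\hat x_{\rm MAP}=-\frac\nu2\sum_{\lambda\in\Delta_+}m_\lambda\,k_\rho\big(\lambda(y-z)\big)\,\lambda+o(\nu)\tag{6}$$

*Moreover, $\hat x_{\rm MMS}$ lies on the geodesic through $z$ and $y$, for all $z\neq y$ and all $\sigma,\tau$, if and only if $M$ is flat or hyperbolic.*

## 3 Proofs

Proposition 2.3 is proved first, since other proofs use it. From now on, $\mu=\hat x_{\rm MAP}$ and $\beta=\hat x_{\rm MMS}$, and $L$ is the Laplace-Beltrami operator. The letters $c,C$ denote positive constants which may change between occurrences. Facts (A1) to (A3) are stated in Appendix A.

Integrations by parts produce no boundary terms. Indeed, the densities have Gaussian decay, the other factors have polynomial growth, and volume grows at most exponentially.

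The partial fraction expansion $\varphi(t)=1+\sum_{j\ge1}2t^2/(t^2+j^2\pi^2)$ shows that

$$\frac{\varphi(t)-1}{t^2}\ \text{ is positive and decreasing for }t>0,\qquad t\varphi'(t)<\frac23t^2\ \text{ for }t\ne0\tag{7}$$

### 3.1 Proof of Proposition 2.3

An isometry which fixes $F$ pointwise preserves $\pi$, and therefore $\mathcal E$. It fixes $\beta$, as well as $\operatorname{grad}\mathcal E(q)$ for each $q\in F$. By Lemma A.1, $\beta\in F$ and $\operatorname{grad}\mathcal E(q)\in\mathfrak a$.

Let $\omega\in\mathfrak a$ be a unit vector and $b$ its Busemann function, as in (A2). Its Laplacian is the constant $S(\omega)=\sum m_\lambda|\lambda(\omega)|$. Note that $S$ is the support function of $\mathcal P$.

Since $b$ is convex and $\operatorname{grad}f_q(x)=-\mathrm{Exp}_x^{-1}(q)$, one has $\langle\operatorname{grad}f_q,\operatorname{grad}b\rangle_x\ge b(x)-b(q)$. Apply this with $q=z$ and $q=y$. Because $b$ is affine on $F$,

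$$\langle\operatorname{grad}U,\operatorname{grad}b\rangle_x\ge b(x)-(1-\rho)b(z)-\rho\,b(y)=b(x)-b(\mu)$$

Integration by parts now gives

$$\nu S(\omega)=\nu\int Lb\;d\pi=\int\langle\operatorname{grad}U,\operatorname{grad}b\rangle\,d\pi\ge\int b\,d\pi-b(\mu)\tag{8}$$

For $q\in F$, convexity also gives $b(x)\ge b(q)-\langle\omega,\mathrm{Exp}_q^{-1}(x)\rangle$. Integrate this inequality, and use (2), (8) and $b(q)-b(\mu)=\langle\omega,\mu-q\rangle$. The result is

$$\langle\omega,\operatorname{grad}\mathcal E(q)+\mu-q\rangle\le\nu S(\omega)$$

As $\omega$ is arbitrary, $\operatorname{grad}\mathcal E(q)+\mu-q\in\nu\mathcal P$. The two inclusions follow by taking $q=\beta$ and $q=\mu$.

The function $S$ is invariant under the Weyl group, and equals $2\langle w,\omega\rangle$ on the positive chamber. Hence $\mathcal P$ lies in the ball of radius $h$. The first inequality in (4) is a consequence of strong convexity. ■

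### 3.2 Proof of Proposition 2.1

Let $\gamma$ be the unit-speed geodesic with $\gamma(0)=z$ and $\gamma(\delta)=y$. It is a maximal flat, so it contains $\beta$. Therefore, $t^*\delta$ is the unique zero of the strictly increasing function

$$e(r)=\frac{d}{dr}\mathcal E(\gamma(r))$$

The sign of $e$ will be obtained from two lemmas.

**Lemma 3.1.** *For each $x$ outside $\gamma$, there are unique real numbers $s,A,B$ such that*

$$\cosh d(x,\gamma(r))=A\cosh(r-s)+B\qquad\text{for }r\in\mathbb R$$

*They satisfy $B\ge0$, $A\ge1+B$ and $A>1$. In the real case, $B=0$.*

**Proof :** use the half-space coordinates $x=(X,Y,a)$, with $a>0$, where $X$ is absent in the real case. By two-point homogeneity, one may assume $\gamma(r)=(0,0,e^r)$. Put $T=a+\|X\|^2/4$. The distance formula ([12], Formula (2.18)), after a dilation, reads

$$\cosh^2\frac{d(x,\gamma(r))}2=\frac{(e^r+T)^2+\|Y\|^2}{4ae^r}$$

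This is the claim, with $e^{2s}=T^2+\|Y\|^2$, $A=e^s/a$ and $B=T/a-1$. The equality $A=1$ would force $X=Y=0$. ■

Thus $f_x(\gamma(r))=Q(r-s)$, where $Q=R^2/2$ and $R(u)=\operatorname{arcosh}(A\cosh u+B)$. The function $Q$ is even, and $Q'(u)>0$ for $u>0$.

**Lemma 3.2.** *Fix $u>0$ and let $\Gamma(r)=Q(r+u)-Q(r-u)$. For $r>0$, the function $\Gamma(r)/r$ is strictly decreasing and the function $\Gamma(r)/\tanh r$ is strictly increasing.*

**Proof :** differentiating the definition of $R$ gives

$$1-R'^2=\frac{B}{\sinh^2(R/2)}+\frac{A^2-(1+B)^2}{\sinh^2R},\qquad R''=(1-R'^2)\coth R-\frac B{\sinh R}$$

Insert these into $Q''=R'^2+RR''$, and use $\varphi(R)=\varphi(R/2)+(R/2)\tanh(R/2)$. Then

$$Q''=1+B\,\psi(R/2)+\big(A^2-(1+B)^2\big)\psi(R),\qquad \psi(t)=\frac{\varphi(t)-1}{\sinh^2t}$$

By (7), $\psi$ is strictly decreasing. Its two coefficients above are non-negative and not both zero. Hence $Q''$ is strictly decreasing on $[0,\infty)$, and $\Gamma''(r)=Q''(r+u)-Q''(|r-u|)<0$ for $r>0$. Since $\Gamma(0)=0$, the first claim follows.

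For the second claim, recall the elementary integral

$$\frac{d}{d\xi}\,\frac{\operatorname{arcosh}^2\xi}{2}=\frac{\operatorname{arcosh}\xi}{\sqrt{\xi^2-1}}=\int_0^\infty\frac{d\eta}{\xi+\cosh\eta}\qquad(\xi>1)$$

It yields

$$\Gamma(r)=\int_0^\infty\log\frac{A\cosh(r+u)+B+\cosh\eta}{A\cosh(r-u)+B+\cosh\eta}\,d\eta=2\int_0^\infty\operatorname{artanh}\big(p_\eta(r)\tanh r\big)\,d\eta$$

where

$$p_\eta(r)=\frac{A\sinh u}{A\cosh u+(B+\cosh\eta)/\cosh r}\in(0,1)$$

Now, $p_\eta(r)$ is strictly increasing in $r$. Also, $\operatorname{artanh}(pt)/t$ is strictly increasing in both $p$ and $t$ on $(0,1)$, as its power series shows. This proves the second claim. ■

**The inequalities (3).** Fix $0<r<\delta/2$ and put $r'=\delta-r>r$. The geodesic symmetry at $\gamma(r)$ preserves volume. It sends a point $x$ with parameters $(r+u,A,B)$ to a point $x'$ with parameters $(r-u,A,B)$. Pairing these points gives

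$$e(r)=\int_M Q'(r-s)\,\pi(dx)=\int_{\{u>0\}}Q'(u)\,\big[\pi(x')-\pi(x)\big]\,\mathrm{vol}(dx)$$

On the other hand, by (1),

$$\nu\log\frac{\pi(x')}{\pi(x)}=(1-\rho)\Gamma(r)-\rho\,\Gamma(r')\tag{9}$$

If $r=\rho\delta$, then $(1-\rho)r=\rho r'$. By Lemma 3.2, (9) is positive, so $e(\rho\delta)>0$.

Next, let $r=r_\infty:=t_\infty\delta$. The definition of $t_\infty$ says that $\sinh(r'-r)=(1-2\rho)\sinh(r'+r)$, which is equivalent to

$$(1-\rho)\tanh r=\rho\tanh r'\tag{10}$$

By Lemma 3.2, (9) is now negative, so $e(r_\infty)<0$. This proves (3).

**Optimality.** Let $M$ be real hyperbolic space of dimension $n$, and fix $\nu$. In terms of $(s,A)$, volume is proportional to $A(A^2-1)^{(n-3)/2}\,dA\,ds$. Given $A$, the posterior density of $s$ is therefore proportional to $e^{-V_A(s)/\nu}$, where $V_A(s)=(1-\rho)Q(s)+\rho Q(\delta-s)$. This function is convex and does not depend on $n$. Uniformly in $A$,

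$$Q'(u)=\varphi(R(u))\tanh u=\log A\,\tanh u+O(1+|u|)$$

By (10), $V_A'(r_\infty\pm\varepsilon)\to\pm\infty$ as $A\to\infty$, for each $\varepsilon>0$. By convexity, the conditional mean of $|s-r_\infty|$ tends to zero.

Fix $r>r_\infty$, and let $e_A(r)$ be the conditional mean of $Q'(r-s)$. It is continuous in $A\ge1$, and $e_A(r)/\log A\to\tanh(r-r_\infty)>0$. The marginal density of $A$ is proportional to $(A^2-1)^{(n-3)/2}$ times a positive continuous function independent of $n$. Hence $A\to\infty$ in probability as $n\to\infty$, and $e(r)>0$ for large $n$. This proves $t^*\to t_\infty$.

For fixed $n$, $t^*$ is continuous in $\nu$, because $e(r)$ is continuous in $\nu$ and strictly increasing in $r$. By (4), $t^*\to\rho$ as $\nu\to0$. The intermediate value theorem completes the proof. ■

### 3.3 Proof of Proposition 2.2

Equality of the estimators implies equality in each factor. One may therefore assume $M$ is irreducible and non-flat, of dimension $n$. Take $o=z$ as origin, and write $r=d(o,x)$ and $H(x,v)=f_x(\mathrm{Exp}_o v)$ for $v\in T_oM$. Define

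$$\Theta(v)=\int_M\langle v,\mathrm{Exp}_o^{-1}(x)\rangle\exp\Big[-\frac{(1-\rho)H(x,-\rho v)+\rho H(x,(1-\rho)v)}{\nu}\Big]\mathrm{vol}(dx)$$

If $y=\mathrm{Exp}_o v$, a transvection carries $(z,y)$ to $(\mathrm{Exp}_o(-\rho v),\mathrm{Exp}_o((1-\rho)v))$, and carries the mode to $o$. By (2), equality of the estimators implies $\Theta(v)=0$. It is thus enough to prove that $\Theta$ is analytic and not identically zero.

**Lemma 3.3.** *Each $v_0\in T_oM$ has a complex neighbourhood, independent of $x$, to which $H(x,\cdot)$ extends holomorphically, with $|H|\le C(1+r^2)$ and $\operatorname{Re}H\ge cr^2-C$.*

**Proof :** identify $x=\mathrm{Exp}_oX$ with the positive-definite operator $e^{2\operatorname{ad}X}$ on the Lie algebra $\mathfrak g$ of the isometry group. The metric is a multiple of the Killing form, so $d^2(x,x')$ is a constant multiple of $\operatorname{tr}\log^2(x^{-1}x')$. Also, $\log\|x\|=\log\|x^{-1}\|$ lies between $cr$ and $Cr$.

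For complex $v$ near $v_0$, the operator $Y=e^{2\operatorname{ad}v}$ has norm at most $C$ and Hermitian part at least $c$. Each eigenvalue of $x^{-1}Y$ has the form $\zeta=\xi^\dagger Y\xi/\xi^\dagger x\xi$. Hence

$$\operatorname{Re}\zeta>0,\qquad c/\|x\|\le|\zeta|\le C\|x\|$$

With the principal logarithm, $\operatorname{tr}\log^2(x^{-1}Y)$ is therefore holomorphic in $v$, and is $O(1+r^2)$.

Moreover, $\operatorname{Re}\operatorname{tr}(x^{-1}Y)\ge c\|x^{-1}\|$, so some eigenvalue satisfies $|\zeta|\ge c\|x\|$. Every eigenvalue satisfies $\operatorname{Re}\log^2\zeta\ge\log^2|\zeta|-C$. The lower bound follows. ■

By this lemma, $\Theta$ is analytic. Cauchy's estimates also justify the differentiations under the integral sign which follow. Let $\mathbb E_0$ denote expectation under $P(o,\sqrt\nu)$, and put $\Phi(q)=\mathbb E_0 f_q$. Let $\Phi_4$ be the term of degree four in the Taylor series of $\Phi\circ\mathrm{Exp}_o$.

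**Lemma 3.4.** *As $v\to0$,*

$$\Theta(v)=4Z(\sqrt\nu)\,\rho(1-\rho)(1-2\rho)\,\Phi_4(v)+O(\|v\|^5)$$

**Proof :** let $u(t)=H(x,tv)$ and $u_j=u^{(j)}(0)$, so that $u_1=-\langle v,\mathrm{Exp}_o^{-1}(x)\rangle$. Then

$$(1-\rho)u(-\rho t)+\rho u((1-\rho)t)=u_0+\rho(1-\rho)\Big[\frac{u_2t^2}2+(1-2\rho)\frac{u_3t^3}6\Big]+O(t^4)$$

Applying the geodesic symmetry at $o$ to $x$ multiplies $u_j$ by $(-1)^j$. Hence $\mathbb E_0u_1=\mathbb E_0[u_1u_2]=0$, and

$$\Theta(tv)=Z(\sqrt\nu)\,\frac{\rho(1-\rho)(1-2\rho)}{6\nu}\,\mathbb E_0[u_1u_3]\,t^4+O(t^5)$$

Transvections along $\mathrm{Exp}_o(tv)$ preserve volume, so $\int u'''(t)e^{-u(t)/\nu}\,\mathrm{vol}(dx)$ does not depend on $t$. Its derivative at $t=0$ gives $\mathbb E_0[u_1u_3]=\nu\,\mathbb E_0u_4=24\nu\,\Phi_4(v)$. ■

**Lemma 3.5.** *For every $\nu>0$, the polynomial $\Phi_4$ is not zero.*

**Proof :** by irreducibility, $\sum m_\lambda\lambda(a)^2=\kappa\|a\|^2$ for some $\kappa>0$. Let $g=Lf_o$. By (A1), in polar coordinates centred at $o$,

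$$g=\dim\mathfrak a+\sum_{\lambda\in\Delta_+}m_\lambda\varphi(\lambda(a))=n+\frac\kappa3r^2+O(r^4)\tag{11}$$

Thus $L^2f_o(o)=\frac{2\kappa}3Lf_o(o)$.

The function $\Phi\circ\mathrm{Exp}_o$ is even and invariant under the irreducible isotropy representation. If $\Phi_4=0$, then $\Phi-\Phi(o)$ agrees with a multiple of $f_o$ through order four. It follows that

$$L^2\Phi(o)=\frac{2\kappa}3L\Phi(o)\tag{12}$$

Any isometry-invariant function of two points is symmetric, since the geodesic symmetry at their midpoint exchanges them. Its Laplacians in the two variables therefore agree. Applying this twice to $d^2/2$ gives $L\Phi(o)=\mathbb E_0[Lf_o]$ and $L^2\Phi(o)=\mathbb E_0[Lg]$. Integration by parts, followed by (11) and (7), now gives

$$\nu L\Phi(o)=\mathbb E_0[r^2]$$

$$\nu L^2\Phi(o)=\mathbb E_0[r\,\partial_rg]=\mathbb E_0\Big[\sum_{\lambda\in\Delta_+} m_\lambda\lambda(a)\varphi'(\lambda(a))\Big]<\frac{2\kappa}3\,\mathbb E_0[r^2]$$

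This contradicts (12). ■

Since $\rho\ne1/2$, Lemmas 3.4 and 3.5 show that $\Theta$ is not identically zero. The required function is $\Theta\circ\mathrm{Exp}_z^{-1}$. ■

### 3.4 Proof of Proposition 2.4

The points $z$ and $y$ have the same Euclidean component, so the Euclidean factor may be discarded. Put $\ell=\|w\|$, $R_z=\ell\tau^2$ and $R_y=\ell\sigma^2$. Both radii are fixed multiples of $\nu$, and $d(z,y)=R_y-R_z$. Write $d_q=d(q,x)$, and recall $\Lambda$ and $\Xi$ from (A3).

Bound $e^{-\ell d}$ by $\Xi$, average over the stabiliser of $z$, and integrate in polar coordinates. By (A3), for any function $\chi\ge0$ and any $q\in M$,

$$\int_M\chi(d_z)\,e^{-\ell d_z-\ell d_q}\,\mathrm{vol}(dx)\le C(1+d(z,q))^Ce^{-\Lambda(z,q)}\int_0^\infty\chi(r)(1+r)^C\,dr\tag{13}$$

Completing squares in (1) gives $\pi=\tilde\pi/I$, where $I$ is the integral of

$$\tilde\pi=\exp\Big[-\ell d_z-\ell d_y-\frac{(d_z-R_z)^2}{2\tau^2}-\frac{(d_y-R_y)^2}{2\sigma^2}\Big]$$

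Note that $\tilde\pi$ is decreasing in each of $d_z$ and $d_y$.

Consider the points $x$ with $\|a(z,x)-\tau^2w\|\le1$. For large $\nu$, they fill a volume of at least $ce^{2\ell R_z}$. They satisfy $d_z\le R_z+1$ and $d_y\le R_y+1$, so $\tilde\pi(x)\ge ce^{-\ell(R_z+R_y)}$. Therefore,

$$I\ge c\,e^{-\ell(R_y-R_z)}=c\,e^{-\Lambda(z,y)}\tag{14}$$

Fix a small $\varepsilon>0$, and let $\Omega=\{|d_z-R_z|\le\varepsilon\nu,\ |d_y-R_y|\le\varepsilon\nu\}$. Outside $\Omega$, the Gaussian factor of $\tilde\pi$ is at most $e^{-c\varepsilon^2\nu}e^{-(d_z-R_z)^2/4\tau^2}$. By (13) with $q=y$, and by (14),

$$\int_{M\setminus\Omega}(1+d_z^2)\,d\pi\le C\nu^Ce^{-c\varepsilon^2\nu}\tag{15}$$

Inside $\Omega$, (14) gives $\pi\le Ce^{-2\ell R_z+2\ell\varepsilon\nu}$.

Now let $q$ depend on $\nu$, with $d(z,q)=O(\nu)$. Let $\Omega'$ be the part of $\Omega$ where $d_q\le R_z+\Lambda(z,q)/\ell-4\varepsilon\nu$. By (13), with $\chi$ the indicator of $[0,R_z+\varepsilon\nu]$,

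$$\mathrm{vol}(\Omega')\le C\nu^Ce^{2\ell R_z-3\ell\varepsilon\nu}$$

Hence $\pi(\Omega')\to0$. Since $\varepsilon$ is arbitrary, this fact, together with (15) and the triangle inequality, gives

$$\tfrac12\big(R_z+\Lambda(z,q)/\ell\big)^2-o(\nu^2)\le\mathcal E(q)\le\tfrac12\big(R_z+d(z,q)\big)^2+o(\nu^2)\tag{16}$$

By (4), this applies to $q=\beta$. Since $\mathcal E(\beta)\le\mathcal E(z)$, it follows that $\Lambda(z,\beta)=o(\nu)$, and so $d(z,\beta)=o(\nu)$. But

$$d(z,\mu)=\rho(R_y-R_z)=\frac{1-2\rho}{1-\rho}\,\ell\nu$$

which proves the second part of (5).

Along the ray $q=z+t\nu w/\ell$, with $t>0$, the two bounds in (16) agree. The convex functions $t\mapsto\nu^{-2}\mathcal E(q)$ thus converge to $(R_z/\nu+t)^2/2$, and so their derivatives converge as well. At $\mu$, this gives

$$\langle\operatorname{grad}\mathcal E(\mu),w/\ell\rangle\sim R_z+d(z,\mu)=2\ell\nu=h\nu$$

Together with (4), this proves the first part of (5). ■

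### 3.5 Proof of Proposition 2.5

The function $U$ is strongly convex, with its minimum at $\mu$. In normal coordinates at $\mu$, the volume density is even. Since $\operatorname{grad}U(\mu)=0$, the third derivative of $U$ at $\mu$ in these coordinates equals its third covariant derivative. With $W=\operatorname{Hess}U(\mu)$, Laplace's method gives

$$\int\langle W\omega,\mathrm{Exp}_\mu^{-1}(x)\rangle\,\pi(dx)=-\frac\nu2\operatorname{tr}\big(W^{-1}\nabla_\omega\operatorname{Hess}U\big)+o(\nu)$$

For $\omega\in\mathfrak a$, one has $W\omega=\omega$. The trace is the derivative of $\log\det\operatorname{Hess}U$ in the direction $\omega$. By (A1), for $q\in F$,

$$\log\det\operatorname{Hess}U(q)=\sum_{\lambda\in\Delta_+} m_\lambda\log\big[(1-\rho)\varphi(\lambda(q-z))+\rho\,\varphi(\lambda(y-q))\big]$$

Since $\operatorname{grad}\mathcal E(\mu)\in\mathfrak a$, differentiating at $q=\mu$ shows that $-\operatorname{grad}\mathcal E(\mu)$ equals the right-hand side of (6).

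By (4), $\beta-\mu=O(\nu)$. As $\pi$ concentrates at $\mu$, the Hessian of $\mathcal E$ tends to the identity, uniformly on the segment from $\mu$ to $\beta$. Hence $\beta-\mu=-\operatorname{grad}\mathcal E(\mu)+o(\nu)$, which is (6).

If $M$ is flat, then $\beta=\mu$. If $M$ is hyperbolic, $\beta$ lies on the geodesic by Proposition 2.3. Otherwise, $M$ is non-flat and has rank at least two. Suppose that $\beta$ always lies on the geodesic, and fix $\rho\neq1/2$. By (6), $\sum m_\lambda k_\rho(t\lambda(a))\lambda$ is parallel to $a$, for every $a\neq 0$ and $t>0$. Now,

$$t\,k_\rho(t)\longrightarrow\frac{1-2\rho}{2\rho(1-\rho)}\ne0\qquad\text{as }|t|\to\infty$$

Therefore, $\sum m_\lambda\lambda/\lambda(a)$ is parallel to $a$ throughout the open positive chamber. This vector is the gradient of $\log\prod\lambda(a)^{m_\lambda}$. The product is thus a positive constant on the intersection of the chamber with the unit sphere. This is impossible, since in rank at least two that intersection has boundary points, where the product vanishes. ■

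## A Facts about symmetric spaces

Let $F$ be a maximal flat. Along $F$, the tangent space has a parallel orthogonal decomposition $\mathfrak a\oplus\bigoplus_{\lambda\in\Delta_+}\mathfrak p_\lambda$, with $\dim\mathfrak p_\lambda=m_\lambda$. The following facts are standard [13, 14, 15].

**(A1)** For $q,x\in F$, the Hessian of $f_q$ at $x$ is the identity on $\mathfrak a$. It is multiplication by $\varphi(\lambda(x-q))$ on $\mathfrak p_\lambda$.

**(A2)** For a unit vector $\omega\in\mathfrak a$ and $o\in F$, the Busemann function $b(x)=\lim_{t\to\infty}[d(x,o+t\omega)-t]$ is smooth, convex and $1$-Lipschitz. Its gradient is $-\omega$ at every point of $F$, and $Lb=\sum m_\lambda|\lambda(\omega)|$ on all of $M$.

**(A3)** Assume $M$ has no Euclidean factor. Let $a(z,x)$ be the polar coordinate of $x$ about $z$, taken in the closed positive chamber. In polar coordinates, the volume density is a constant multiple of $\prod(\sinh\lambda(a))^{m_\lambda}$. The vector $w$ lies in the open chamber, and $\Lambda(z,x)=\langle w,a(z,x)\rangle$ satisfies $c\,d\le\Lambda\le\|w\|\,d$. Harish-Chandra's spherical function $\Xi(z,x)$ is symmetric and satisfies ([16], Section 4.6)

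$$e^{-\Lambda}\le\Xi\le C(1+d)^Ce^{-\Lambda}$$

The average of $\Xi(\cdot,q)$ over the orbit of $x$ under the stabiliser of $z$ is $\Xi(z,x)\,\Xi(z,q)$.

The next lemma is a consequence of classical structure theory. A proof is included for completeness.

**Lemma A.1.** *The only points fixed by all the isometries which fix $F$ pointwise are the points of $F$. The only tangent vectors which they all fix are those tangent to $F$.*

**Proof :** it is enough to treat an irreducible non-flat $M$. Choose $o\in F$, with Cartan involution $\theta$ and decomposition $\mathfrak g=\mathfrak k\oplus\mathfrak p$. Consider the automorphisms of $\mathfrak g$ which commute with $\theta$ and fix $\mathfrak a$ pointwise. They induce isometries which fix $F$ pointwise. They preserve each root space $\mathfrak g_\lambda$, and each $\mathfrak p_\lambda=(1-\theta)\mathfrak g_\lambda$. Since $\mathrm{Exp}_o$ is bijective, it suffices to show that they have no common non-zero fixed vector in any $\mathfrak g_\lambda$, or equivalently in any $\mathfrak p_\lambda$.

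Suppose $m_\lambda\ge2$, and let $0\neq X\in\mathfrak g_\lambda$. Let $\mathfrak m$ be the centraliser of $\mathfrak a$ in $\mathfrak k$. The vectors $X$ and $\theta X$ generate a copy of $\mathfrak{sl}_2$. By its representation theory, $\operatorname{ad}X$ maps $\mathfrak a\oplus\mathfrak m$ onto $\mathfrak g_\lambda$. Since $[\mathfrak a,X]=\mathbb RX$, one has $[\mathfrak m,X]\ne0$. Thus some element of $\exp(\operatorname{ad}\mathfrak m)$ moves $X$.

Suppose $\lambda/2$ is not a root. Then $\lambda$ belongs to a base of the root system. Let $j(\alpha)$ be the coefficient of $\lambda$ in the expansion of a root $\alpha$ in this base. Multiplication by $(-1)^{j(\alpha)}$ on each $\mathfrak g_\alpha$, extended by the identity on $\mathfrak a\oplus\mathfrak m$, is an automorphism of the required kind. It equals $-1$ on $\mathfrak g_\lambda$.

In the remaining case, $m_\lambda=1$ and $\lambda/2$ is a root. By the classification ([13], Chapter X, Table VI), $M$ is Hermitian, with complex structure $J$, and $\lambda$ is a long root. The sum of the $\mathfrak p_\lambda$ over the long roots is $J\mathfrak a$ [17]. Use a Chevalley basis with root vectors $E_\alpha$, adapted to a Cartan subalgebra contained in $\mathfrak k$ ([13], Chapter VIII, §7). Up to conjugacy, $\mathfrak a$ is spanned by certain vectors $E_\alpha+E_{-\alpha}$, and $J\mathfrak a$ by the corresponding vectors $i(E_\alpha-E_{-\alpha})$. Complex conjugation with respect to the real span of this basis preserves $\mathfrak k$ and $\mathfrak p$. It fixes $\mathfrak a$ and equals $-1$ on $J\mathfrak a$. ■
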